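\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,float,algorithm,natbib}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cT}{\mathcal T}
\newcommand{\ii}{\mathrm i}
\newcommand{\dse}{\breve\beta_{\rm DSE}}
\newcommand{\str}{\breve\beta_{\rm STR}}
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}
\centerline{\Large\bf Distributed Subsampling Inference for the Cox Model}
\centerline{\Large\bf with Any Number of Heterogeneous Sites}
\vspace{0.8cm}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Zhang, Li and Wang showed that a one-round aggregate of optimal subsample
estimators for the Cox model is asymptotically normal when the number of sites
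is bounded, the sites share one distribution, and each subsample is large but a
vanishing fraction of its site. We give a one-round procedure that needs none of
these conditions. Its studentized contrasts are within $CR^{-1/2+\eta}$ of the
normal law for every $\eta>0$, where $R$ is the total subsample size, however $R$
is divided among the sites. The sampling probabilities may depend on the
outcomes, and a site with subsample size $r_k$ sends $O\{\log(1+r_k)\}$ bits on
average. When the local subsamples grow, the estimator has the covariance of the
earlier one, and a variant attains full-data efficiency. Neither result restricts
the number of sites. We also show that, under optimal Poisson subsampling, the
earlier estimator can fail once the number of sites is comparable to the local
subsample size.
\end{abstract}

\section{Introduction}

Large survival datasets are often held by many institutions that cannot exchange
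individual records. Subsampling reduces the computation at each institution, and
sharing summary statistics avoids moving the data. For the Cox model, optimal
subsampling probabilities were derived by \cite{Keret2023} and \cite{Zhang2024},
and \cite{Han2026} treated Poisson subsampling in a partially linear extension.
\cite{WZL2024} and \cite{Su2025} recovered full-data efficiency by correcting a
subsample estimator with whole-data averages; the former need a subsample much
larger than the square root of the sample size. All of these works concern a
single dataset.

For $K$ datasets, \cite{ZLW2025} combined local optimal subsample estimators with
Hessian weights. Their Theorem~1 gives asymptotic normality when $K$ is bounded,
the sites are identically distributed, the covariates are time-independent, and
the subsample sizes $r_k$ and site sizes $n_k$ satisfy $r_k\to\infty$ and
$r_k=o(n_k)$. They left heterogeneous sites and time-dependent covariates open.
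Related results let $K$ grow, but tie it to the local size. \cite{Yu2022} allow
$K=O(r^{1/3})$ for quasi-likelihood models with subsamples of size $r$. For Cox
regression without subsampling, the iterative method of \cite{Wang2021} assumes
$K=o(n_k)$, and that of \cite{Bayle2023}, which covers high dimensions, needs
$n_k$ to be at least of order $\log K$. For ordinary M-estimation, one-round
averaging is known to be limited by local bias \citep{ZDW2013,Rosenblatt2016}, and
\cite{Sharifnassab2019} obtained consistency with bounded local samples by
sending randomly located derivative information.

In this paper we obtain valid one-round inference under the single size condition
$\sum_kr_k\to\infty$, with a finite-sample error bound. The sites may have
different baseline hazards, censoring laws and covariate laws, and the covariates
may depend on time. Two biases have to be removed. First, optimal probabilities
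depend on the outcomes, so the weighted partial likelihood score is itself
biased. Further rounds of minimizing the sum of the local losses cannot repair
this. We use instead a convex pairwise loss whose score is exactly unbiased and
has the same first-order variance. Second, a quadratic summary of a loss is
biased, and we correct it by a random Taylor term. The variance estimator is also
built from exactly unbiased parts. As a result, one formula covers a few large
sites, many very small sites, and any mixture of the two.

Section~\ref{sec2} sets out the model. Section~\ref{sec3} presents the algorithm
and its properties, and Section~\ref{sec4} gives an example in which the earlier
estimator fails. Section~\ref{sec5} discusses limitations. Assumptions and proofs
are in the Appendix.

\section{Model and Notation}\label{sec2}

A record is $Z=(X(\cdot),\Delta,Y)$, where $Y$ is the observed time, $\Delta$ is
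the failure indicator, and $X(t)\in\mathbb R^p$ is a predictable covariate
process on the study period $[0,\tau]$. At site $k$ the hazard follows the model
of \cite{Cox1972},
\begin{equation}\label{model}
 \lambda_k(t\mid X)=\lambda_{0k}(t)\exp\{\beta_0'X(t)\},\qquad k=1,\dots,K,
\end{equation}
with $\beta_0$ in a known cube $\Theta$. Let $N(t)=I(\Delta=1,Y\le t)$ and
$\Lambda_{0k}(t)=\int_0^t\lambda_{0k}(u)du$. Censoring is independent in the usual
sense \citep{Andersen1982} that
\[
 M(t)=N(t)-\int_0^tI(Y\ge u)e^{\beta_0'X(u)}d\Lambda_{0k}(u)
\]
is a martingale for the history of the subject. For a record from site $k$, put
\[
 s_k^{(j)}(t)=E\{I(Y\ge t)X(t)^{\otimes j}e^{\beta_0'X(t)}\},\qquad
 \bar x_k=s_k^{(1)}/s_k^{(0)},
\]
\[
 \psi_k(Z)=\int_0^\tau\{X(t)-\bar x_k(t)\}dM(t),\qquad
 \Psi_k=E\psi_k(Z)^{\otimes2}.
\]
These are the efficient score and information of one record.

The sites are independent. Site $k$ holds $m_k+n_k$ independent and identically
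distributed records. It sets aside $m_k$ of them, chosen uniformly, as a pilot
sample, and the others are $Z_{1k},\dots,Z_{n_kk}$. Its nominal subsample size
$r_k\in[1,n_k]$ is fixed in advance. We write $R=\sum_kr_k$ and $N=\sum_kn_k$, and
label the sites so that $r_1=\max_kr_k$.

\section{Distributed Subsample Estimation}\label{sec3}

\subsection{Subsampling Algorithm}

We describe the work of site $k$, omitting $k$ from quantities indexed by
records. From its pilot the site computes an estimate $\tilde\beta_k\in\Theta$, a
positive design function $q_k(z)$, and
\[
 G_k(t)=1\Big/\max\Big\{\kappa,\ \frac1{m_k}\sum_{\rm pilot}
 I(Y\ge t)e^{\tilde\beta_k'X(t)}\Big\},
\]
where $\kappa>0$ is a small constant. It then selects each remaining record $Z_i$
independently with probability $r_kq_k(Z_i)/n_k$. Let $W_i=1/q_k(Z_i)$ if $Z_i$ is
selected, and $W_i=0$ otherwise. The optimal probabilities of \cite{Zhang2024}
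correspond to a pilot estimate of
\begin{equation}\label{optimal}
 q_k^{\rm opt}(z)=\delta+(1-\delta)\|\psi_k(z)\|/E\|\psi_k(Z)\|,
 \qquad 0<\delta<1,
\end{equation}
truncated so that Assumption~\ref{a4} holds. We use Poisson sampling, as in
\cite{Yu2022}, in place of sampling with replacement.

For $i\ne j$ define
\begin{align*}
 D_{ij}&=\{X_i(Y_i)-X_j(Y_i)\}/2,\\
 g_{ij}&=\Delta_iI(Y_i\le\tau,\,Y_j\ge Y_i)\,G_k(Y_i)
 \exp[\tilde\beta_k'\{X_i(Y_i)+X_j(Y_i)\}/2],
\end{align*}
with $D_{ij}=0$ when $g_{ij}=0$. With $\rho_k=r_k(1-1/n_k)$, the local loss is
\begin{equation}\label{loss}
 L_k(\beta)=\frac2{\rho_k}\sum_{i\ne j}W_iW_jg_{ij}e^{-\beta'D_{ij}}.
\end{equation}
It is convex and involves only the pilot and the selected records. For
time-independent covariates it is computed by cumulative sums, like the partial
likelihood. It has the form of the exponential ranking loss of
\cite{Freund2003}, and its score is of Mantel--Haenszel type; see
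\cite{Goldstein2007} for such estimators under risk-set sampling. Writing
$h_{ij}(\beta)=2g_{ij}D_{ij}e^{-\beta'D_{ij}}+2g_{ji}D_{ji}e^{-\beta'D_{ji}}$, the
score and its variance estimator are
\begin{align}
 U_k(\beta)&=-\nabla L_k(\beta)=\frac1{\rho_k}\sum_{i<j}W_iW_jh_{ij}(\beta),
 \label{score}\\
 V_k(\beta)&=\frac1{\rho_k^2}\bigg[\sum_i\Big\{\sum_{j\ne i}W_iW_jh_{ij}(\beta)
 \Big\}^{\otimes2}-\sum_{i<j}\{W_iW_jh_{ij}(\beta)\}^{\otimes2}\bigg].\label{V}
\end{align}
The latter is the overlapping-pairs estimator familiar from dyadic regression
\citep{Fafchamps2007}.

The functions $L_k$ and $V_k$ must now be compressed without bias. Let $b_k$ be a
minimizer of $L_k$ on $\Theta$, with coordinates rounded to the nearest multiple
of $1/\lceil r_k^{1/2}\rceil$. Let $\lfloor x\rceil=\lfloor x+\upsilon\rfloor$
denote unbiased random rounding, with a new uniform $\upsilon\in(0,1)$ for each
entry. Given a function $f$ and a degree $d$, draw $J$ with $P(J=d+j)=2^{-j}$,
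$j\ge1$, and draw $l_1,\dots,l_J$ independently and uniformly from
$\{1,\dots,p\}$. With $u=\beta-b_k$, put
\begin{equation}\label{taylor}
 \cT_df(\beta)=\sum_{j=0}^d\frac1{j!}\lfloor\nabla^jf(b_k)\rceil[u^{\otimes j}]
 +\frac{2^{J-d}p^J}{J!}
 \lfloor\partial_{l_1}\cdots\partial_{l_J}f(b_k)\rceil\,u_{l_1}\cdots u_{l_J}.
\end{equation}
For a symmetric matrix function this is applied to the upper triangle. Sampling
one term of a series is a known device \citep{Kar2012,Rhee2015}, as is random
rounding \citep{Suresh2017}. From two independent draws $\cT_2L_k$ and
$\cT_2^*L_k$, form
\begin{equation}\label{message}
 \widetilde L_k=\tfrac12(\cT_2L_k+\cT_2^*L_k),\qquad
 \mathbf e_k=\tfrac12\nabla(\cT_2L_k-\cT_2^*L_k),\qquad
 \widetilde V_k=\cT_0V_k+\mathbf e_k^{\otimes2}.
\end{equation}
The term $\mathbf e_k^{\otimes2}$ accounts for the variance added by compression.
The central site computes
\begin{equation}\label{estimator}
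 \hat\beta=\arg\min_{\beta\in\hat\Theta}\sum_{k=1}^K\widetilde L_k(\beta),\qquad
 \hat\Theta=\{\beta\in\Theta:\|\beta-b_1\|\le R^{1/4}r_1^{-1/2}\},
\end{equation}
and
\begin{equation}\label{sandwich}
 \hat\Omega=\hat\Psi^{-1}\hat\Gamma\hat\Psi^{-1},\qquad
 \hat\Psi=\sum_{k=1}^K\nabla^2\widetilde L_k(\hat\beta),\qquad
 \hat\Gamma=\sum_{k=1}^K\widetilde V_k(\hat\beta).
\end{equation}
We set $\hat\Omega=\mathbf I$ if $\hat\Psi$ or $\hat\Gamma$ is not positive
definite. Any measurable choice of minimizers is allowed. The proof shows that
the objective in (\ref{estimator}) is strongly convex on $\hat\Theta$ with
probability $1-O(R^{-1})$.

\begin{algorithm}[H]
\caption{Distributed Subsampling with Unbiased Summaries}\label{algo}
$\bullet$ Each site uses its own pilot to draw a Poisson subsample, and computes
$b_k$ from (\ref{loss}).

$\bullet$ Each site sends one message, containing $b_k$ and the integer
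coefficients and random indices of $\cT_2L_k$, $\cT_2^*L_k$ and $\cT_0V_k$. There
are $O(p^2)$ coefficients.

$\bullet$ The central site computes $\hat\beta$ and $\hat\Omega$ from
(\ref{estimator}) and (\ref{sandwich}), and forms Wald tests and intervals.
\end{algorithm}

\subsection{Asymptotic Properties}

All limits are taken along arrays in which $K$, the sizes and the site
distributions may vary, while the constants in the assumptions stay fixed. Our
main result is the following.

\begin{theorem}\label{th1}
Let Assumptions~\ref{a1}--\ref{a4} hold and let $\eta>0$. There is a constant $C$,
depending only on $p$, $\kappa$, $\eta$ and the constants in the assumptions,
such that for all $K\ge1$, $n_k\ge2$ and $1\le r_k\le n_k$,
\begin{equation}\label{BE}
 \sup_{v\ne0}\ \sup_{x\in\mathbb R}\bigg|
 P\bigg\{\frac{v'(\hat\beta-\beta_0)}{(v'\hat\Omega v)^{1/2}}\le x\bigg\}
 -\Phi(x)\bigg|\le CR^{-1/2+\eta},
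\end{equation}
where $\Phi$ is the standard normal distribution function. The bound also holds
conditionally on the pilots, whatever their values. If $R\to\infty$, then
$\hat\beta-\beta_0=O_P(R^{-1/2})$, $\hat\Omega=O_P(R^{-1})$ and
\[
 \hat\Omega^{-1/2}(\hat\beta-\beta_0)\stackrel d\longrightarrow N(0,\mathbf I).
\]
The message of site $k$ has expected length at most $C\log(1+r_k)$ bits.
\end{theorem}

\begin{remark}
The theorem includes $K\to\infty$ with bounded $r_k$, $m_k$ and $n_k$. In that
case no site can estimate $\beta_0$ or its own baseline hazard consistently, and
each site sends a bounded expected number of bits.
\end{remark}

The next theorem shows that this generality costs no efficiency. Let
$\Gamma_k=E\{\psi_k(Z)^{\otimes2}/q_k(Z)\mid\text{pilot}\}$ and
\[
 \Omega=\Big(\sum_kr_k\Psi_k\Big)^{-1}\Big(\sum_kr_k\Gamma_k\Big)
 \Big(\sum_kr_k\Psi_k\Big)^{-1}.
\]

\begin{theorem}\label{th2}
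Under Assumptions~\ref{a1}--\ref{a5}, if $\sum_k(1+r_k/m_k)=o(R)$, then
\[
 \hat\beta-\beta_0=\Big(\sum_kr_k\Psi_k\Big)^{-1}\sum_{k,i}W_{ik}\psi_k(Z_{ik})
 +o_P(R^{-1/2}),\qquad \hat\Omega=\Omega+o_P(R^{-1}).
\]
\end{theorem}

\begin{remark}
The condition holds for every sequence $K$ if $\min_kr_k$ and $\min_km_k$ diverge,
however slowly. In the setting of \cite{ZLW2025}, $\Omega$ agrees to first order
with the covariance in their Theorem~1. For identical sites with a common design
function, it is the covariance obtained from one subsample of size $R$ from the
pooled data.
\end{remark}

Computing optimal probabilities already requires reading every record. If each
site also evaluates one gradient on all its records, the rate improves from
$R^{-1/2}$ to $N^{-1/2}$. Let $L_k^{\rm full}$ be (\ref{loss}) with $W_i=1$ and
$r_k=n_k$. For this variant, take $b_k$ to be $\tilde\beta_k$ rounded to multiples
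of $1/\lceil m_k^{1/2}\rceil$. Following the gradient correction of
\cite{Jordan2019}, put
\[
 L_k^+(\beta)=\frac{n_k}{r_k}L_k(\beta)
 +\beta'\Big\{\nabla L_k^{\rm full}(b_k)-\frac{n_k}{r_k}\nabla L_k(b_k)\Big\}.
\]
Site $k$ sends $b_k$ and $\cT_2L_k^+$. Let $\bar b=\sum_kn_kb_k/N$ and
$a_N=\sum_kn_km_k^{-1/2}/N$. Define $\hat\beta_+$ as the minimizer of
$\sum_k\cT_2L_k^+$ on $\{\beta\in\Theta:\|\beta-\bar b\|\le a_N^{1/2}\}$, and let
$\hat\Psi_+$ be the Hessian of this sum at $\hat\beta_+$.

\begin{theorem}\label{th3}
Under Assumptions~\ref{a1}--\ref{a5}, if
$\sum_kn_k^2/\{m_k\min(m_k,r_k)\}=o(N)$, then
\[
 \hat\beta_+-\beta_0=\Big(\sum_kn_k\Psi_k\Big)^{-1}\sum_{k,i}\psi_k(Z_{ik})
 +o_P(N^{-1/2}),\qquad
 \hat\Psi_+^{1/2}(\hat\beta_+-\beta_0)\stackrel d\longrightarrow N(0,\mathbf I).
\]
\end{theorem}

\begin{remark}
For $n_k=n$ and $m_k=r_k=r=o(n)$, this is full-data efficiency whenever
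$r/n^{1/2}\to\infty$. That is the condition of \cite{WZL2024} for one dataset. Here
it involves only the local size $n$, however many sites there are.
\end{remark}

Finally, we determine how far the estimator of \cite{ZLW2025} can be taken when it
is computed from the same Poisson subsamples. Let
\[
 \ell_k(\beta)=-\sum_iW_i\int_0^\tau\Big[\beta'X_i
 -\log\sum_jW_jI(Y_j\ge t)e^{\beta'X_j}\Big]dN_i(t).
\]
Let $\breve\beta_k$ minimize $\ell_k$ on $\Theta$, and put
$\breve\Psi_k=\nabla^2\ell_k(\breve\beta_k)$. Their estimator is
$\dse=(\sum_k\breve\Psi_k)^{-1}\sum_k\breve\Psi_k\breve\beta_k$. We also consider
the stratified estimator $\str$, which minimizes $\sum_k\ell_k$ on $\Theta$ and
could be computed with unlimited communication.

\begin{theorem}\label{th4}
Let Assumptions~\ref{a1}--\ref{a4} hold. Suppose that all sites have the same
fixed distribution with time-independent covariates, that $r_k=r\to\infty$, and
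that $\max_kE|q_k(Z)-q(Z)|\to0$ for a fixed function $q$. Put
$\Gamma=E\{\psi(Z)^{\otimes2}/q(Z)\}$, $\Omega_0=\Psi^{-1}\Gamma\Psi^{-1}$ and
\begin{align*}
 \mu_1&=-E\bigg[\frac1{q(Z)}\int_0^\tau
 \frac{\{X-\bar x(t)\}e^{\beta_0'X}}{s^{(0)}(t)}dM(t)\bigg],\\
 \mu_2&=\frac12E\int_0^\tau\{X-\bar x(t)\}\,
 \{X-\bar x(t)\}'\Omega_0\{X-\bar x(t)\}\,dN(t).
\end{align*}
Then, for every sequence $K$, the vector
$\zeta=(R\Psi)^{-1}\sum_{k,i}W_{ik}\psi(Z_{ik})$ satisfies
$R^{1/2}\zeta\stackrel d\to N(0,\Omega_0)$, and
\begin{align*}
 \str-\beta_0&=\zeta+r^{-1}\Psi^{-1}\mu_1+o_P(R^{-1/2}+r^{-1}),\\
 \dse-\beta_0&=\zeta+r^{-1}\Psi^{-1}(\mu_1+\mu_2)+o_P(R^{-1/2}+r^{-1}).
\end{align*}
In particular, $R^{1/2}(\dse-\beta_0)\stackrel d\to N(0,\Omega_0)$ if $K=o(r)$.
When $\mu_1+\mu_2\ne0$, this limit holds only if $K=o(r)$.
\end{theorem}

\section{An Illustrative Example}\label{sec4}

The vector $\mu_1$ vanishes under uniform sampling. We show that it need not vanish
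under the optimal design (\ref{optimal}), for any $\delta\in(0,1)$.

Let $p=1$, $\beta_0=0$ and $\lambda_0=1$, with censoring only at $\tau<1$. Let $X$
take the values $1,-2,3$ with probabilities $0.5,0.4,0.1$. Then $EX=EX^3=0$ and
$E|X|=1.6$. Since $X$ is independent of $(\Delta,Y)$, we have $\bar x=0$,
$s^{(0)}(t)=e^{-t}$, $\mu_2=0$ and $\psi=X(\Delta-Y)$. Also
$E|\Delta-Y|=2\tau e^{-\tau}$.

For a censored record, $q^{\rm opt}=\delta+\gamma|X|$ with
$\gamma=(1-\delta)e^\tau/3.2$, and $\int_0^\tau e^tdM=1-e^\tau$. As $\tau\to0$, a
failure has probability $O(\tau)$, and for a failure $1/q^{\rm opt}=O(\tau)$ and
$\int_0^\tau e^tdM=1$. With $w_j=1/(\delta+\gamma j)$, it follows that
\begin{align*}
 \mu_1&=(1-e^{-\tau})(0.5w_1-0.8w_2+0.3w_3)+O(\tau^2)\\
 &=(1-e^{-\tau})\gamma w_2(0.5w_1-0.3w_3)+O(\tau^2).
\end{align*}
Because $w_1>w_3$, this is positive for all small $\tau$.

Fix such a $\tau$ and let $r=o(\min_kn_k)$. If $K/r\to c>0$, both
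$R^{1/2}\dse$ and $R^{1/2}\str$ have normal limits with nonzero mean
$c^{1/2}\mu_1/\Psi$. If $K/r\to\infty$, a Wald test based on either estimator with
a standard error of order $R^{-1/2}$ rejects the true hypothesis $\beta_0=0$ with
probability tending to one. By Theorem~\ref{th1}, the test from
Algorithm~\ref{algo} has its nominal level up to $O(R^{-1/2+\eta})$ for every $K$.

\section{Concluding Remarks}\label{sec5}

We have shown that one round of short messages gives valid Cox inference from
outcome-dependent subsamples, with accuracy governed by the total subsample size
alone. The sites need share only the regression parameter.

Several questions remain. The dimension is fixed and the covariates are bounded.
The rate in (\ref{BE}) exceeds the classical Berry--Esseen rate by a factor
$R^\eta$, which we have not removed. The results are proved for Poisson sampling,
and we have not studied the constants numerically. Lastly, the messages are
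summary statistics, but we claim no formal privacy guarantee, which matters most
at very small sites.

\section*{Appendix}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

The constants $B\ge1$, $B_1$ and $\theta$ below are common to all sites.

\begin{assumption}\label{a1}
$\Lambda_{0k}(\tau)\le B$ and $P(Y_{ik}\ge\tau)\ge1/B$.
\end{assumption}
\begin{assumption}\label{a2}
$\Psi_k\ge B^{-1}\mathbf I$.
\end{assumption}
\begin{assumption}\label{a3}
$\sup_t\|X_{ik}(t)\|\le B$. Also $\Theta=[-\theta,\theta]^p$ for an integer
$\theta$, and $\beta_0\in[-\theta+1,\theta-1]^p$.
\end{assumption}
\begin{assumption}\label{a4}
$\tilde\beta_k\in\Theta$ and the function $q_k$ are determined by the pilot of
site $k$, and $1/B\le q_k\le\min(B,n_k/r_k)$.
\end{assumption}
\begin{assumption}\label{a5}
$2\le m_k\le n_k$, $\kappa\le\inf_{t\le\tau}s_k^{(0)}(t)$, and
$E\|\tilde\beta_k-\beta_0\|^4\le B_1m_k^{-2}$.
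\end{assumption}

Assumptions~\ref{a1}--\ref{a3} are the usual Cox regularity conditions, made
uniform over sites. They bound $s_k^{(0)}$ away from zero. Assumption~\ref{a4} is
under the analyst's control. Assumption~\ref{a5} is used only for the efficiency
results. By Lemma~\ref{l2}(c), its moment bound holds for the minimizer of
(\ref{loss}) computed on the pilot with $W_i=1$, $G_k=1$ and $0$ in place of
$\tilde\beta_k$.

Unless stated otherwise, we condition on the pilots. The letters $c$ and $C$
denote positive constants that do not depend on $K$, the sizes or the pilots. In
particular $c\le G_k\le C$, and the lemmas use nothing else about $G_k$. We write
$\xi=O_L(a)$ if $(E\|\xi\|^\nu)^{1/\nu}\le C_\nu a$ for every $\nu\ge1$. Such bounds
multiply, by H\"older's inequality. By the Marcinkiewicz--Zygmund and Minkowski
inequalities,
\begin{equation}\label{MZ}
 \xi_k=O_L(a_k)\text{ independent and centered}\quad\Longrightarrow\quad
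 \sum_k\xi_k=O_L\Big\{\Big(\sum_ka_k^2\Big)^{1/2}\Big\}.
\end{equation}
The lemmas concern one site, so we drop $k$. The pairs $O_i=(Z_i,W_i)$ are
independent and identically distributed, with
\[
 0\le W_i\le B,\qquad E(W_i\mid Z_i)=r/n,\qquad E(W_i^2\mid Z_i)=r/\{nq(Z_i)\}.
\]
A kernel is called degenerate if its expectation over any one argument is zero.

\begin{lemma}\label{l1}
Let $\bar W_i=W_i+r/n$ and $\|f(O_1,\dots,O_d)\|\le\bar W_1\cdots\bar W_d$, where
$d\le3$. Let $F$ be the sum of $f(O_{i_1},\dots,O_{i_d})$ over distinct indices.
Then $F=O_L(r^d)$ and $F-EF=O_L(r^{d-1/2})$. If $f$ is degenerate, then
$F=O_L(r^{d/2})$.
\end{lemma}

\noindent{\bf Proof.} We may take $f$ scalar. Suppose it is degenerate, and expand
$EF^\nu$ for even $\nu$. A term vanishes unless each of its indices occurs in at
least two factors, so a nonzero term has $j\le\nu d/2$ distinct indices. There are
at most $Cn^j$ terms with $j$ distinct indices. Each is at most $C(r/n)^j$ in
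absolute value, since $\bar W_i\le B+1$ and $E\bar W_i=2r/n$. As $r\ge1$, we get
$EF^\nu\le Cr^{\nu d/2}$.

In general, the Hoeffding decomposition writes $f-Ef$ as a sum of degenerate
kernels, one for each nonempty set of arguments. A component with $j$ arguments is
bounded by $C(r/n)^{d-j}$ times the product of their $\bar W_i$. Each of its values
occurs the same number of times in $F$, at most $n^{d-j}$. It therefore contributes
$O_L(r^{d-j/2})$. Finally, $|EF|\le(2r)^d$.\done

\begin{lemma}\label{l2}
Let Assumptions~\ref{a1}--\ref{a4} hold. Define
\begin{align}
 H(t,x)&=G(t)E\big[I(Y\ge t)(x-X)e^{\tilde\beta'(x+X)/2-\beta_0'(x-X)/2}\big],
 \label{H}\\
 A&=\frac12\int_0^\tau G(t)E\big[I(Y_1\ge t,Y_2\ge t)(X_1-X_2)^{\otimes2}
 e^{(\tilde\beta+\beta_0)'(X_1+X_2)/2}\big]d\Lambda_0(t),\label{A}
\end{align}
with covariates evaluated at $t$. Put $\varphi(Z)=\int_0^\tau H\{t,X(t)\}dM(t)$ and
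$\bar U=\sum_iW_i\varphi(Z_i)$. Then:

\noindent(a) $EU(\beta_0)=E\bar U=0$, $U(\beta_0)=\bar U+O_L(1)$,
$\bar U=O_L(r^{1/2})$, and $cr\mathbf I\le\Var\bar U\le\Var U(\beta_0)$.

\noindent(b) $A\ge c\mathbf I$, $E\nabla^2L(\beta_0)=rA$,
$\nabla^2L(\beta_0)=rA+O_L(r^{1/2})$, and
$\nabla^2L(\beta)\ge c\nabla^2L(\beta_0)$ on $\Theta$.

\noindent(c) Every minimizer of $L$ on $\Theta$, and hence $b$, equals
$\beta_0+O_L(r^{-1/2})$.

\noindent(d) $EV(\beta_0)=\Var U(\beta_0)$ and
$V(\beta_0)-EV(\beta_0)=O_L(r^{1/2})$.
\end{lemma}

\noindent{\bf Proof.} Given $Z_1$, the first summand of $h_{12}(\beta_0)$ has
expectation $\int H(t,X_1)dN_1$. The second summand is
\[
 \int_0^\tau G(t)I(Y_1\ge t)(X_2-X_1)
 e^{\tilde\beta'(X_1+X_2)/2-\beta_0'(X_2-X_1)/2}dN_2(t).
\]
Given $Z_1$, its integrand is bounded and predictable for subject 2. Replacing
$dN_2$ by $I(Y_2\ge t)e^{\beta_0'X_2}d\Lambda_0$ shows that its conditional
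expectation is $-\int H(t,X_1)I(Y_1\ge t)e^{\beta_0'X_1}d\Lambda_0$. Hence
\[
 E\{h_{12}(\beta_0)\mid Z_1\}=\varphi(Z_1),
\]
which is bounded and centered. Since
$E(W_1W_2\mid Z_1,Z_2)=(r/n)^2$, the same replacement gives
$E\nabla^2L(\beta_0)=rA$.

With $\tilde\beta=\beta_0$ and $G=1/s^{(0)}$, formulas (\ref{H}) and (\ref{A})
become
\begin{equation}\label{ideal}
 H(t,x)=x-\bar x(t),\qquad A=\Psi.
\end{equation}
Changing to the actual $\tilde\beta$ and $G$ multiplies the integrand of (\ref{A})
by a scalar between $c$ and $C$. Thus $A\ge c\Psi\ge c\mathbf I$. The rest of (b)
follows from Lemma~\ref{l1} and $e^{-(\beta-\beta_0)'D_{ij}}\ge c$.

The martingale isometry and the symmetry of subjects 1 and 2 give
$E\{\varphi(Z)(\int X\,dM)'\}=A$. By the Cauchy--Schwarz inequality,
$E(v'\varphi)^2\ge c(v'Av)^2\ge c$ for unit vectors $v$. Therefore
$\Var\bar U=rE(\varphi^{\otimes2}/q)\ge cr\mathbf I$. Moreover,
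\[
 U(\beta_0)-\bar U=\frac1\rho\sum_{i<j}\Big\{W_iW_jh_{ij}(\beta_0)
 -\frac rnW_i\varphi(Z_i)-\frac rnW_j\varphi(Z_j)\Big\}.
\]
This kernel is degenerate and bounded by $C\bar W_i\bar W_j$, and $\rho\ge r/2$. So
the difference is centered, uncorrelated with $\bar U$, and $O_L(1)$ by
Lemma~\ref{l1}. That lemma also gives $\bar U=O_L(r^{1/2})$, which completes (a).

By (b) and Markov's inequality, $\nabla^2L\ge cr\mathbf I$ throughout $\Theta$,
except on an event of probability $O(r^{-\nu})$ for every $\nu$. Outside that
event the minimizer is within $C\|U(\beta_0)\|/r$ of $\beta_0$. Since $\Theta$ is
bounded, (c) follows.

Expand $U(\beta_0)^{\otimes2}$ as a double sum over pairs of indices. The terms in
which the two pairs intersect add up to $V(\beta_0)$. Each remaining term is a
product of independent centered vectors. This proves the identity in (d). Finally,
$\rho^2V(\beta_0)$ consists of sums of the type in Lemma~\ref{l1} with $d=2$ and
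$d=3$, so its fluctuation is $O_L(r^{5/2})$.\done

\begin{lemma}\label{l3}
Let $d\in\{0,2\}$ and $b\in\Theta$. Suppose that $f$ is smooth and that all its
partial derivatives of order $j\ge d+1$ are bounded by $Q(2B)^j$ on $\Theta$. For
$\beta\in\Theta$ and $0\le j\le d+1$, the expectation of $\nabla^j\cT_df(\beta)$
over the randomization is $\nabla^jf(\beta)$. For every outcome of the
randomization,
\[
 \|\nabla^j\cT_df(\beta)-\nabla^jf(\beta)\|\le C(1+Q\|\beta-b\|^{d+1-j}).
\]
\end{lemma}

\noindent{\bf Proof.} By the derivative bounds, the Taylor series of $f$ at $b$ and
its derivatives converge absolutely and uniformly on $\Theta$ to $f$ and its
derivatives. Averaging the last term of (\ref{taylor}) over the rounding and over
$l_1,\dots,l_J$ gives $2^{J-d}$ times the Taylor term of degree $J$. Averaging over
$J$ then gives the whole remainder.

Because $\Theta$ is bounded, the $j$th derivative of the last term of
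(\ref{taylor}) is at most $(1+Q)\|\beta-b\|^{d+1-j}C^J/J!$ in norm, and
$C^J/J!\le e^C$. This also justifies the averaging. The $j$th derivative of the
true remainder is at most $CQ\|\beta-b\|^{d+1-j}$. Rounding the other coefficients
contributes at most $C$.\done

\begin{lemma}\label{l4}
Let Assumptions~\ref{a1}--\ref{a4} hold, and put
$\widetilde U=-\nabla\widetilde L(\beta_0)$ and $\Sigma=\Var\widetilde U$. Then:

\noindent(a) $E\widetilde U=0$, $\widetilde U=\bar U+O_L(1)$, and
$cr\mathbf I\le\Sigma\le Cr\mathbf I$.

\noindent(b) $\nabla^2\widetilde L(\beta_0)-rA$ is centered and $O_L(r^{1/2})$.
Also $E\nabla^2\widetilde L\ge cr\mathbf I$ on $\Theta$, and
$\sup_\Theta(\|\nabla^2\widetilde L\|+\|\nabla^3\widetilde L\|)=O_L(r)$.

\noindent(c) $\widetilde V(\beta_0)-\Sigma$ is centered and $O_L(r^{1/2})$. For
$y\ge1$, the supremum of $\|\nabla\widetilde V\|$ over
$\{\beta\in\Theta:\|\beta-\beta_0\|\le yr^{-1/2}\}$ is $O_L(y^3r)$.
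\end{lemma}

\noindent{\bf Proof.} Both $L$ and $V$ are linear combinations of functions
$e^{-\beta'D}$ with $\|D\|\le2B$. Summing the absolute coefficients shows that
their partial derivatives of every order $j\ge0$ are bounded on $\Theta$ by
$Q(2B)^j$, where
\begin{equation}\label{Q}
 Q=Cr\Big(1+r^{-1}\sum_iW_i\Big)^3=O_L(r).
\end{equation}
Apply Lemma~\ref{l3} conditionally on $O_1,\dots,O_n$, and use
$b-\beta_0=O_L(r^{-1/2})$. At $\beta_0$ this gives
\[
 \widetilde U-U=O_L(1),\quad \mathbf e=O_L(1),\quad
 \nabla^2(\widetilde L-L)=O_L(r^{1/2}),\quad \cT_0V-V=O_L(r^{1/2}),
\]
and all four are conditionally centered. The two draws in (\ref{message}) are
conditionally independent, so
$E\{\mathbf e(\beta_0)^{\otimes2}\mid O_1,\dots,O_n\}
=\Var(\widetilde U\mid O_1,\dots,O_n)$. By Lemma~\ref{l2}(d),
\[
 E\widetilde V(\beta_0)=\Var U(\beta_0)+E\Var(\widetilde U\mid O_1,\dots,O_n)
 =\Sigma.
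\]
Together with Lemmas~\ref{l2} and \ref{l3}, these facts prove every claim except
the last. On the set in (c), Lemma~\ref{l3} bounds the suprema of
$\|\nabla\cT_0V\|$, $\|\mathbf e\|$ and $\|\nabla\mathbf e\|$ by $O_L(r)$,
$O_L(y^2)$ and $O_L(yr^{1/2})$, respectively. The product rule finishes the
proof.\done

The ordinary Berry--Esseen theorem applied across sites is too weak when some
sites are large. Replacing every $\widetilde U_k$ by $\bar U_k$ is too crude when
many sites are small. The next lemma handles both cases.

\begin{lemma}\label{l5}
Under Assumptions~\ref{a1}--\ref{a4}, for every unit vector $w$ and $\eta>0$, the
distribution function of
$\sum_kw'\widetilde U_k/(\sum_kw'\Sigma_kw)^{1/2}$ differs from $\Phi$ by at most
$CR^{-1/2+\eta}$.
\end{lemma}

\noindent{\bf Proof.} Let $\bar t_k=w'\bar U_k$. Put $t_1=\bar t_1$ and
$t_k=w'\widetilde U_k$ for $k\ge2$. The variances $\bar\sigma_k^2$ of $\bar t_k$ and
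$\sigma_k^2$ of $t_k$ lie between $cr_k$ and $Cr_k$. Write
$f_k(x)=Ee^{\ii xt_k}$ and $\gamma_k(x)=e^{-\sigma_k^2x^2/2}$.

Each $\bar t_k$ is a sum of independent centered variables bounded by $C$. The
classical estimates for such sums \citep[Chapter~V]{Petrov1975} give a constant
$c_0>0$ such that, for $|x|\le c_0$,
\begin{equation}\label{classical}
 |Ee^{\ii x\bar t_k}|\le e^{-cr_kx^2},\qquad
 |Ee^{\ii x\bar t_k}-e^{-\bar\sigma_k^2x^2/2}|\le Cr_k|x|^3e^{-cr_kx^2}.
\end{equation}
Let $\varrho(y)=e^{\ii xy}-1-\ii xy+x^2y^2/2$, so that
$|\varrho'(y)|\le|x|^3y^2/2$, and let $\xi$ be standard normal. Since
$t_k-\bar t_k=O_L(1)$, we have $|\sigma_k-\bar\sigma_k|\le C$ and
\[
 |E\varrho(t_k)-E\varrho(\bar t_k)|
 +|E\varrho(\sigma_k\xi)-E\varrho(\bar\sigma_k\xi)|\le Cr_k|x|^3.
\]
Now $f_k-\gamma_k=E\varrho(t_k)-E\varrho(\sigma_k\xi)$, and the same identity holds
for $\bar t_k$ and $\bar\sigma_k$. With (\ref{classical}) this yields
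\begin{equation}\label{cf1}
 |f_k(x)-\gamma_k(x)|\le Cr_k|x|^3,\qquad |x|\le c_0.
\end{equation}
After decreasing $c_0$, we also have
\begin{equation}\label{cf2}
 \max\{|f_k(x)|,\gamma_k(x)\}\le\exp\{-c\min(r_kx^2,1)\},\qquad |x|\le c_0.
\end{equation}
This follows from (\ref{cf1}) if $r_kx^2\le1$, and from
$|f_k(x)|\le e^{-cr_kx^2}+C|x|$ otherwise.

Telescope the product, using (\ref{classical}) for site 1 and
(\ref{cf1})--(\ref{cf2}) for the other sites. Omitting one factor of the form
(\ref{cf2}) costs only a constant, so
\[
 \Big|\prod_kf_k(x)-\prod_k\gamma_k(x)\Big|\le CR|x|^3e^{-c\,\omega(x)},\qquad
 \omega(x)=r_1x^2+\sum_{k\ge2}\min(r_kx^2,1).
\]
Let $z=r_1x^2$, and recall that $r_1$ is the largest size. If $z\le1$, then
$\omega(x)=Rx^2$. If $z>1$, then $\min(r_kx^2,1)\ge r_kx^2/z$ and $z\ge(z+1)/2$,
so $\omega(x)\ge(z+Rx^2/z)/2\ge R^{1/2}|x|$. By Esseen's smoothing inequality, the
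Kolmogorov distance between $\sum_kt_k$ and $N(0,\sum_k\sigma_k^2)$ is at most
\[
 C\int_{-c_0}^{c_0}Rx^2e^{-c\min(Rx^2,\,R^{1/2}|x|)}dx+\frac C{c_0R^{1/2}}
 \le CR^{-1/2}.
\]
Replacing $t_1$ by $w'\widetilde U_1$ changes the sum by $O_L(1)$ and its standard
deviation by at most $C$. By (\ref{MZ}), the standardized sum changes by
$O_L(R^{-1/2})$. This change exceeds $R^{-1/2+\eta}$ with probability $O(R^{-1})$,
and $\Phi$ is Lipschitz.\done

\noindent{\bf Proof of Theorem~\ref{th1}.} We may assume that $\eta<1/20$ and, for
(\ref{BE}), that $R$ exceeds a large constant. ``With high probability'' will mean
with probability at least $1-CR^{-1}$. By Markov's inequality, a variable that is
$O_L(a)$ is at most $aR^\eta$ with high probability. The same holds simultaneously
for polynomially many in $R$ such variables.

Put $F=\sum_k\widetilde L_k$, $U_\bullet=\sum_k\widetilde U_k$,
$A_\bullet=\sum_kr_kA_k$ and $\Sigma_\bullet=\sum_k\Sigma_k$. The eigenvalues of
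$A_\bullet$ and $\Sigma_\bullet$ lie between $cR$ and $CR$. By Lemma~\ref{l4} and
(\ref{MZ}), the quantities
\begin{equation}\label{sums}
 U_\bullet,\qquad \nabla^2F(\beta_0)-A_\bullet,\qquad
 \sum_k\widetilde V_k(\beta_0)-\Sigma_\bullet
\end{equation}
are all $O_L(R^{1/2})$. By Minkowski's inequality,
$\sup_\Theta\|\nabla^3F\|=O_L(R)$.

\emph{Convexity.} With high probability $\|b_1-\beta_0\|\le R^\eta r_1^{-1/2}$.
Then $\hat\Theta$ contains the ball of radius $R^{-1/4}/2$ about $\beta_0$. We
claim that $\nabla^2F\ge cR\mathbf I$ on $\hat\Theta$ with high probability.

If $r_1\ge R^{3/4}$, the diameter of $\hat\Theta$ is at most $2R^{-1/8}$. Then
(\ref{sums}) and the third derivative bound give
$\nabla^2F=A_\bullet+O(R^{7/8+\eta})$ on $\hat\Theta$.

If $r_1<R^{3/4}$, then $\sum_kr_k^2\le R^{7/4}$. By Lemma~\ref{l4}(b) and
(\ref{MZ}), $\nabla^2F(\beta)-E\nabla^2F(\beta)=O_L(R^{7/8})$ for each
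$\beta\in\Theta$, while $E\nabla^2F(\beta)\ge cR\mathbf I$. The claim therefore
holds on a grid of mesh $R^{-1/8}$, which has $O(R^{p/8})$ points. The third
derivative bound extends it to all of $\Theta$.

\emph{Expansion.} The statements in this paragraph hold with high probability.
Strong convexity gives
$\|\hat\beta-\beta_0\|\le C\|U_\bullet\|/R\le CR^{-1/2+\eta}$. Hence $\hat\beta$ is
interior to $\hat\Theta$ and $\nabla F(\hat\beta)=0$. Taylor's theorem gives
\[
 \hat\beta-\beta_0=A_\bullet^{-1}U_\bullet+O(R^{-1+3\eta}),\qquad
 \hat\Psi=A_\bullet+O(R^{1/2+2\eta}).
\]
Apply Lemma~\ref{l4}(c) with $y=CR^\eta$, noting that $R^{-1/2}\le r_k^{-1/2}$. It
shows that $\sum_k\widetilde V_k$ has Lipschitz constant at most $CR^{1+4\eta}$
between $\beta_0$ and $\hat\beta$. By (\ref{sums}),
$\hat\Gamma=\Sigma_\bullet+O(R^{1/2+5\eta})$. Thus $\hat\Psi$ and $\hat\Gamma$ are
positive definite, and
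\begin{equation}\label{Omegahat}
 \hat\Omega=\Omega_\bullet+O(R^{-3/2+5\eta}),\qquad
 \Omega_\bullet=A_\bullet^{-1}\Sigma_\bullet A_\bullet^{-1}.
\end{equation}
The eigenvalues of $\Omega_\bullet$ are of order $R^{-1}$. Uniformly in $v\ne0$,
\[
 \frac{v'(\hat\beta-\beta_0)}{(v'\hat\Omega v)^{1/2}}
 =\frac{v'A_\bullet^{-1}U_\bullet}{(v'\Omega_\bullet v)^{1/2}}
 +O(R^{-1/2+6\eta}).
\]

\emph{Conclusion.} Apply Lemma~\ref{l5} with $w$ proportional to
$A_\bullet^{-1}v$, and replace $\eta$ by $\eta/6$. This proves (\ref{BE}) given the
pilots, and hence unconditionally. The same lemma and the Cram\'er--Wold device
give $\Omega_\bullet^{-1/2}A_\bullet^{-1}U_\bullet\stackrel d\to N(0,\mathbf I)$.
The expansion of $\hat\beta$ and (\ref{Omegahat}) now yield the multivariate limit
and the stated orders.

An integer $z$ has a prefix code of length $O\{\log(2+|z|)\}$. By (\ref{Q}), each
transmitted polynomial, with its indices, takes at most $C\{\log(2+Q)+J\}$ bits.
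We have $EJ\le4$ and $E\log(2+Q)\le\log(2+Cr_k)$. The grid point $b_k$ takes
$O\{\log(1+r_k)\}$ bits.\done

\noindent{\bf Proof of Theorem~\ref{th2}.} Put
\[
 \varepsilon_k=m_k^{-1/2}+\|\tilde\beta_k-\beta_0\|
 +\Big\{\int_0^\tau(G_k-1/s_k^{(0)})^2d\Lambda_{0k}\Big\}^{1/2}.
\]
The map $x\mapsto1/\max(\kappa,x)$ is Lipschitz and sends $s_k^{(0)}$ to
$1/s_k^{(0)}$. The pilot average in $G_k(t)$ is within
$C\|\tilde\beta_k-\beta_0\|$ of an average of $m_k$ bounded independent variables
with mean $s_k^{(0)}(t)$. By Assumption~\ref{a5} and Jensen's inequality,
$E\varepsilon_k^4\le Cm_k^{-2}$ unconditionally.

Comparing (\ref{H}) and (\ref{A}) with (\ref{ideal}), and using the martingale
isometry, we obtain
\begin{equation}\label{pilot}
 \|A_k-\Psi_k\|\le C\varepsilon_k,\qquad
 E(\|\varphi_k-\psi_k\|^2\mid\text{pilot})\le C\varepsilon_k^2.
\end{equation}
Let $U_k^0=\sum_iW_{ik}\psi_k(Z_{ik})$, whose conditional covariance is
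$r_k\Gamma_k$. The vectors $\widetilde U_k-U_k^0$ are independent and centered. By
Lemma~\ref{l4}(a) and (\ref{pilot}), their unconditional second moments are at
most $C(1+r_k/m_k)$. Hence $E\|U_\bullet-\sum_kU_k^0\|^2=o(R)$. The
Cauchy--Schwarz inequality then gives $\Sigma_\bullet=\sum_kr_k\Gamma_k+o_P(R)$.
It also gives $\sum_kr_km_k^{-1/2}=o(R)$, so that
$A_\bullet=\sum_kr_k\Psi_k+o_P(R)$. The hypothesis forces $R\to\infty$, and the
expansions in the proof of Theorem~\ref{th1} complete the argument.\done

\noindent{\bf Proof of Theorem~\ref{th3}.} Consider one site given its pilot. Now
$b$ is fixed and $\|b-\beta_0\|\le C\varepsilon$. With
$U^{\rm full}=-\nabla L^{\rm full}$,
\[
 -\nabla L^+(\beta_0)-U^{\rm full}(\beta_0)
 =\frac nr\{U(\beta_0)-U(b)\}-\{U^{\rm full}(\beta_0)-U^{\rm full}(b)\}.
\]
The two terms on the right have the same mean, and
$\|h_{ij}(\beta_0)-h_{ij}(b)\|\le C\varepsilon$. By Lemma~\ref{l1}, their difference
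is $O_L(\varepsilon nr^{-1/2})$. By Lemma~\ref{l3} with $Q=O_L(n)$, the vector
$\nabla(\cT_2L^+-L^+)(\beta_0)$ is centered and $O_L(1+n\varepsilon^2)$. By
Lemma~\ref{l2}(a) with $r=n$ and by (\ref{pilot}),
$U^{\rm full}(\beta_0)-\sum_i\psi(Z_i)$ is centered with second moment at most
$C(1+n\varepsilon^2)$.

Let $F_+=\sum_k\cT_2L_k^+$. Averaging over the pilots and using $m_k,r_k\le n_k$,
\[
 E\Big\|\nabla F_+(\beta_0)+\sum_{k,i}\psi_k(Z_{ik})\Big\|^2
 \le C\sum_k\frac{n_k^2}{m_k\min(m_k,r_k)}=o(N).
\]
Lemmas~\ref{l2}(b) and \ref{l3}, with (\ref{pilot}), give
\[
 E\Big\|\nabla^2F_+(\beta_0)-\sum_kn_k\Psi_k\Big\|
 \le C\sum_k\frac{n_k}{\min(m_k,r_k)^{1/2}}
 \le C\Big\{N\sum_k\frac{n_k}{\min(m_k,r_k)}\Big\}^{1/2}=o(N).
\]
The same calculation shows $a_N\to0$. Moreover $a_N\ge N^{-1/2}$,
$\bar b-\beta_0=O_P(a_N)$ and $\sup_\Theta\|\nabla^3F_+\|=O_P(N)$. So, with
probability tending to one, the search region contains the ball of radius
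$N^{-1/4}/2$ about $\beta_0$. Uniformly on that region,
$\nabla^2F_+=\sum_kn_k\Psi_k+o_P(N)$. By strong convexity, $\hat\beta_+$ is an
interior point at distance $O_P(N^{-1/2})$ from $\beta_0$. Expanding
$\nabla F_+(\hat\beta_+)=0$ gives the representation. The $\psi_k(Z_{ik})$ are
bounded, independent and centered, so Lindeberg's theorem gives the limit.\done

\noindent{\bf Proof of Theorem~\ref{th4}.} We first work at one site, given its
pilot. Let
\[
 S^{(j)}(t)=\frac1r\sum_iW_iI(Y_i\ge t)X_i^{\otimes j}e^{\beta_0'X_i},\qquad
 \chi=\max_{j\le3}\sup_{t\le\tau}\|S^{(j)}(t)-s^{(j)}(t)\|.
\]
After symmetrization and conditioning on the data, each coordinate supremum is a
maximum of Rademacher partial sums, ordered by decreasing $Y_i$. The inequalities
of Doob and Khintchine give
$E\chi^\nu\le Cr^{-\nu}E(\sum_iW_i^2)^{\nu/2}$ for $\nu\ge2$. Thus
$\chi=O_L(r^{-1/2})$.

Let $\bar X=S^{(1)}/S^{(0)}$, with $\bar X=\bar x$ when $S^{(0)}=0$. Put
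$d_0=S^{(0)}-s^{(0)}$ and $d_1=S^{(1)}-\bar xS^{(0)}$. Then
$s^{(0)}(\bar X-\bar x)=d_1-d_0(\bar X-\bar x)$. Since $\bar X-\bar x$ is bounded,
this identity shows that it is $O(\chi)$. Iterating the identity gives
\[
 \bar X-\bar x=d_1/s^{(0)}-d_1d_0/\{s^{(0)}\}^2+O(\chi^3).
\]
As $-\nabla\ell(\beta_0)=\sum_iW_i\int(X_i-\bar X)dM_i$, we obtain, with
$U^0=\sum_iW_i\psi(Z_i)$,
\begin{equation}\label{ipw}
 -\nabla\ell(\beta_0)=U^0-\sum_iW_i\int_0^\tau\frac{d_1}{s^{(0)}}dM_i
 +\sum_iW_i\int_0^\tau\frac{d_1d_0}{\{s^{(0)}\}^2}dM_i+O_L(r^{-1/2}).
\end{equation}
Both $rd_0$ and $rd_1$ are sums of independent centered processes bounded by
$C\bar W_j$, and $W_idM_i$ is centered as well.

The second sum in (\ref{ipw}) is thus $r^{-2}$ times a sum over three indices. Its
part with distinct indices is degenerate, and its part with exactly two equal
indices is centered. Both are $O_L(r^{3/2})$ by Lemma~\ref{l1}, and the diagonal is
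$O_L(r)$. Hence this sum is $O_L(r^{-1/2})$.

The first sum is $r^{-1}$ times a sum over two indices. Its off-diagonal part is
degenerate, so it is centered and $O_L(1)$. Its diagonal is $O_L(1)$ with mean
\[
 E\bigg[\frac1{q_k(Z)}\int_0^\tau\frac{(X-\bar x)e^{\beta_0'X}}{s^{(0)}}dM
 \,\bigg|\,\text{pilot}\bigg].
\]
Consequently, unconditionally and uniformly in $k$,
\begin{equation}\label{bias1}
 -\nabla\ell_k(\beta_0)=U_k^0+\xi_k,\qquad \xi_k=O_L(1),\qquad E\xi_k\to\mu_1.
\end{equation}

The derivatives of $\ell$ of order at least two are $W_i$-weighted sums of risk-set
cumulants. At $\beta_0$, the second and third cumulants are within $C\chi$ of their
population values. Indeed, they are Lipschitz in the $S^{(j)}$ when
$\chi\le\inf s^{(0)}/2$, and they are always bounded. With
$\mathcal K=E\int(X-\bar x)^{\otimes3}dN$, Lemma~\ref{l1} gives
\[
 \nabla^2\ell(\beta_0)=r\Psi+O_L(r^{1/2}),\quad
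 \nabla^3\ell(\beta_0)=r\mathcal K+O_L(r^{1/2}),\quad
 \max_{j\le4,\,j\ge1}\sup_\Theta\|\nabla^j\ell\|=O_L(r).
\]
Changing $\beta$ within $\Theta$ changes the risk-set probabilities by bounded
factors, so $\nabla^2\ell(\beta)\ge c\nabla^2\ell(\beta_0)$. The argument for
Lemma~\ref{l2}(c) now gives $u=\breve\beta_k-\beta_0=O_L(r^{-1/2})$. In particular,
$\breve\beta_k$ is interior except with probability $O(r^{-\nu})$ for every $\nu$.
By H\"older's inequality, this event can be absorbed in the remainders below.

Expanding the score about $\beta_0$ gives $u=(r\Psi)^{-1}U^0+O_L(r^{-1})$.
Expanding it about $\breve\beta_k$ gives
\begin{align*}
 \breve\Psi_ku&=-\nabla\ell(\beta_0)+\tfrac12\nabla^3\ell(\beta_0)[u,u]
 +O_L(r^{-1/2})\\
 &=-\nabla\ell(\beta_0)+\frac1{2r}\mathcal K[\Psi^{-1}U^0,\Psi^{-1}U^0]
 +O_L(r^{-1/2}).
\end{align*}
Since $\max_kE\|\Gamma_k-\Gamma\|\to0$, it follows that, uniformly in $k$,
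\begin{equation}\label{bias2}
 \breve\Psi_k(\breve\beta_k-\beta_0)=U_k^0+\xi_k^*,\qquad \xi_k^*=O_L(1),\qquad
 E\xi_k^*\to\mu_1+\mu_2.
\end{equation}

The sites are independent, so
$\sum_k\xi_k^*=K(\mu_1+\mu_2)+o(K)+O_P(K^{1/2})$, and $K^{1/2}=o(R^{1/2})$. Also
$R^{-1}\sum_k\breve\Psi_k\to\Psi$ in probability. Summing (\ref{bias2}) proves the
expansion of $\dse$.

By (\ref{bias1}), $\sum_k\nabla\ell_k(\beta_0)=O_P(R^{1/2}+K)=o_P(R)$. With
probability tending to one, $\sum_k\nabla^2\ell_k\ge cR\mathbf I$ on $\Theta$. Thus
$\str$ is consistent, and expanding its score with (\ref{bias1}) gives its stated
representation.

Given the pilots, $R\Psi\zeta$ is a sum of bounded independent centered vectors
with covariance $r\sum_kΓ_k=R\{\Gamma+o_P(1)\}$. Lindeberg's theorem gives the
limit of $R^{1/2}\zeta$. The last assertions follow from
$R^{1/2}/r=(K/r)^{1/2}$, on passing to subsequences along which $K/r$ converges in
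$[0,\infty]$.\done

\end{document}
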